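# A SHORT CONVERGENCE PROOF FOR THE KERNEL-BASED STOCHASTIC GRADIENT ALGORITHM IN OPTION PRICING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barty, Girardeau, Roy and Strugarek proposed a kernel-based stochastic gradient algorithm for Bermudan options and derived its convergence from a general theorem on perturbed gradient methods in Hilbert spaces. We give a short direct proof. When the squared error at the $j$-th exercise date receives the weight $j+1$, the mean effect of an iteration telescopes, and Ville's maximal inequality finishes the argument. For square-integrable payoffs, under their conditions on the steps and on the bias and size of the kernels, the $L^2$ error tends to zero almost surely and in mean square.

We take the size condition in the form used in their proof. It agrees with the printed form for symmetric kernels, and an example shows that the printed form is insufficient otherwise. We also show that the only summability condition on the steps that involves the dimension can be removed.

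## 1. Introduction

Pricing a Bermudan option amounts to computing a finite sequence of continuation values, each a conditional expectation involving the next. Regression methods [LS01], [TV99] look for these functions in a finite-dimensional space chosen in advance. The algorithm of Barty, Girardeau, Roy and Strugarek [BGRS06] needs no such space. In the tradition of stochastic approximation [RM51] and temporal difference learning [Sut88], it simulates one trajectory per iteration and corrects each estimate by a multiple of a kernel centered at the simulated price.

Theorem 2.2 of [BGRS06] states that these estimates converge almost surely, in $L^2$, to the continuation values. Its proof turns the problem into a minimization problem and then appeals to the convergence theorem of [BRS05]. We prove the theorem directly from one inequality on real random variables. Apart from elementary properties of conditional expectations, we use only Ville's inequality, which we recall with its proof. Convergence in mean square comes at no extra cost.

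Two hypotheses of the original statement have to be made precise.

- We assume that the positive part of the payoff is square integrable. The integrability of the payoff is left tacit in [BGRS06], whose proof uses second moments of the temporal differences.
- The bound on the integral of $K(x,y)^2$ is printed there with the integral in $x$, but is applied with the integral in $y$. We assume the version that is applied. The two coincide for symmetric kernels, such as the Gaussian kernels of [BGRS06]. Without symmetry, the theorem is false under the printed version.

Section 2 recalls the problem and the algorithm, compares our argument with earlier ones, and gives the whole proof. Section 3, on which that proof does not depend, contains the counterexample and the removal of one condition on the steps.

## 2. Theoretical framework

### 2.1. Problem

Let $t_0<\dots<t_N$ be the exercise dates, with $N\ge1$. The prices at these dates form a Markov chain $(X_j)_{0\le j\le N}$ in $S\subseteq\mathbb R^d$, and $\pi_j$ is the law of $X_j$. The payoff at date $t_j$ is a measurable function $g_j:S\to\mathbb R$.

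A function carrying the index $j$ is always measured in $L^2(\pi_j)$, whose norm and inner product we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a family $Q=(Q_j)_{0\le j\le N}$, set $\|Q\|_\pi^2=\sum_j\|Q_j\|^2$ and

$$
H_N(Q)=0,\qquad H_j(Q)(x)=\mathbb E\big[\max\big(g_{j+1}(X_{j+1}),Q_{j+1}(X_{j+1})\big)\,\big|\,X_j=x\big]\quad(j<N). \tag{1}
$$

The continuation values $Q^*$ solve $Q=H(Q)$, and the price of the option is $\max(g_0,Q_0^*)$.

### 2.2. Algorithm

Fix deterministic positive sequences $(\rho_k)$ and $(\varepsilon_k)$, and bounded measurable kernels $K_j^k:S\times S\to\mathbb R$. Let $x^k=(x_0^k,\dots,x_N^k)$, $k\ge0$, be independent trajectories of the chain.

**Algorithm 2.1** ([BGRS06]). *Start from $Q^0=0$ and keep $Q_N^k=0$ for all $k$. For $k\ge0$ and $j<N$, set*

$$
\begin{aligned}
\Delta_j^k&=\max\big(g_{j+1}(x_{j+1}^k),Q_{j+1}^k(x_{j+1}^k)\big)-Q_j^k(x_j^k),\\
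Q_j^{k+1}&=Q_j^k+\rho_k\,\Delta_j^k\,K_j^k(x_j^k,\cdot).
\end{aligned} \tag{2}
$$

As in [BGRS06], we write

$$
r_j^k=H_j(Q^k)-Q_j^k,\qquad \gamma_k=\rho_k\varepsilon_k,\qquad \eta_k=\varepsilon_k^{1/d}.
$$

### 2.3. Comparison with earlier proofs

The proof in [BGRS06] makes $H$ a contraction for an exponentially weighted norm and obtains $Q^*$ as its fixed point. It then splits the update into a descent direction and a perturbation. The mean and the second moment of the perturbation are bounded in terms of the residual, which requires a further comparison between residual and error. The convergence itself is supplied by [BRS05].

Another route would combine the contraction with the theorem of Robbins and Siegmund [RS71]. Karandikar and Vidyasagar [KV23] use that theorem in finite dimension to treat biased noise of growing variance. This route rests on the supermartingale convergence theorem.

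The proof below needs no fixed point theorem, no auxiliary minimization problem, no perturbation term and no martingale convergence theorem. It uses the fact that the error at one date is driven by the error at the next, so that linear weights make the sum over the dates telescope.

The individual tools are known.

- The $L^2$ nonexpansiveness of the optimal stopping operator is used in [TV99] and [BGRS06].
- Expanding a squared error and correcting it by an infinite product goes back to Gladyshev [Gla65] and to [RS71].
- Concluding by Ville's inequality is the method of Neri, Pischke and Powell [NPP25, Theorems 2.8 and 3.4]. Part 3 of our proof is a simple case of their argument, written out in full.
- Linear weights are a familiar device for recursions with delays, although we have not seen them applied to this algorithm.

### 2.4. Convergence proof

We use Ville's inequality [Vil39]: *if $(M_k)$ is a nonnegative supermartingale and $\delta>0$, then*

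$$
\delta\,\mathbb P\Big(\sup_{k\ge n}M_k>\delta\Big)\le\mathbb E M_n .
$$

Indeed, if $\tau$ is the first $k\ge n$ with $M_k>\delta$, then $\delta\,\mathbb P(\tau\le m)\le\mathbb EM_{\tau\wedge m}\le\mathbb EM_n$ for all $m\ge n$.

**Theorem 2.2.** *Assume that $g_j^+\in L^2(\pi_j)$ for $1\le j\le N$. Then $Q=H(Q)$ has a unique solution $Q^*$, and $\|Q^*\|_\pi<\infty$. Assume also that there are constants $b_1,b_2$ such that, for all $j<N$ and $k\ge0$,*

$$
\Big\|r_j^k-\frac1{\varepsilon_k}\int r_j^k(x)K_j^k(x,\cdot)\,\pi_j(dx)\Big\|\le b_1\eta_k\big(1+\|r_j^k\|\big)\quad\text{a.s.}, \tag{3a}
$$

$$
\int K_j^k(x,y)^2\,\pi_j(dy)\le b_2\varepsilon_k\quad\text{for all }x\in S, \tag{3b}
$$

*and that the steps satisfy*

$$
\varepsilon_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2/\varepsilon_k<\infty, \tag{3c}
$$

$$
\sum_k\gamma_k\eta_k<\infty. \tag{3d}
$$

*Then $\|Q^k-Q^*\|_\pi\to0$ almost surely and in mean square.*

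**Proof.**

**1. The solution.** The equation $Q=H(Q)$ sets $Q_N=0$ and defines each $Q_j$ from $Q_{j+1}$. Since $|\max(a,b)|\le a^++|b|$ and conditional expectation does not increase the $L^2$ norm, $Q_j^*\in L^2(\pi_j)$ by downward induction.

Put $e_j^k=Q_j^k-Q_j^*$, so that $e_N^k=0$, and

$$
V_k=\sum_{j=0}^{N-1}(j+1)\,\|e_j^k\|^2\ \ge\ \|Q^k-Q^*\|_\pi^2 .
$$

**2. One iteration.** Let $\mathbb E_k$ denote expectation given $x^0,\dots,x^{k-1}$. Under $\mathbb E_k$, the family $Q^k$ is fixed and $x^k$ is a fresh trajectory. We drop the index $k$ and write $u_j=\rho\Delta_jK_j(x_j,\cdot)$ for the update. The letter $C$ stands for deterministic constants independent of $k$.

By (1), $r_j(x_j)$ is the conditional mean of $\Delta_j$ given $x_j$. Moreover $|\Delta_j|\le g_{j+1}^+(x_{j+1})+|Q_{j+1}(x_{j+1})|+|Q_j(x_j)|$, and $Q=Q^*+e$. Hence

$$
\|r_j\|^2\le\mathbb E_k\Delta_j^2\le C(1+V). \tag{4}
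$$

Since $b\mapsto\max(a,b)$ is 1-Lipschitz, $\|e_j+r_j\|=\|H_j(Q)-H_j(Q^*)\|\le\|e_{j+1}\|$. Squaring gives

$$
2\langle e_j,r_j\rangle\le\|e_{j+1}\|^2-\|e_j\|^2. \tag{5}
$$

The error after the update is $e_j+u_j$, and $\|e_j+u_j\|^2=\|e_j\|^2+2\langle e_j,u_j\rangle+\|u_j\|^2$. We bound the last two terms. The kernel is bounded, so Fubini's theorem applies. Using (3a), then (4) and (5), we get

$$
\begin{aligned}
2\,\mathbb E_k\langle e_j,u_j\rangle
&=2\gamma\Big\langle e_j,\frac1\varepsilon\int r_j(x)K_j(x,\cdot)\,\pi_j(dx)\Big\rangle\\
&\le2\gamma\langle e_j,r_j\rangle+2b_1\gamma\eta\,\|e_j\|\big(1+\|r_j\|\big)\\
&\le\gamma\big(\|e_{j+1}\|^2-\|e_j\|^2\big)+C\gamma\eta\,(1+V).
\end{aligned} \tag{6}
$$

By (3b) and (4),

$$
\mathbb E_k\|u_j\|^2\le b_2\rho^2\varepsilon\,\mathbb E_k\Delta_j^2\le C\,\frac{\gamma^2}{\varepsilon}\,(1+V). \tag{7}
$$

Now multiply by $j+1$ and sum over $j$. Because $e_N=0$, the main term telescopes:

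$$
\sum_{j=0}^{N-1}(j+1)\big(\|e_{j+1}\|^2-\|e_j\|^2\big)=-\sum_{j=0}^{N-1}\|e_j\|^2\le-\frac VN. \tag{8}
$$

Thus, with $a_k=C(\gamma_k\eta_k+\gamma_k^2/\varepsilon_k)$,

$$
\mathbb E_kV_{k+1}\le V_k-\frac{\gamma_k}N V_k+a_k(1+V_k). \tag{9}
$$

**3. The limit.** By (3c) and (3d), $\sum_k a_k<\infty$, so $p_k=\prod_{i\ge k}(1+a_i)$ is finite and decreases to $1$. Set $M_k=p_k(1+V_k)-1\ge V_k$. Adding $1$ to (9) and multiplying by $p_{k+1}\ge1$ gives

$$
\mathbb E_kM_{k+1}\le M_k-\frac{\gamma_k}NV_k .
$$

So $(M_k)$ is a nonnegative supermartingale, and $\sum_k\gamma_k\mathbb EV_k\le N\,\mathbb EM_0<\infty$. Since $\sum_k\gamma_k=\infty$, we have $\mathbb EV_k\to0$ along a subsequence. The same then holds for $\mathbb EM_k=p_k-1+p_k\mathbb EV_k$, and this sequence is nonincreasing. Hence $\mathbb EV_k\le\mathbb EM_k\to0$.

Finally, for every $\delta>0$, Ville's inequality gives

$$
\mathbb P\Big(\sup_{k\ge n}V_k>\delta\Big)\le\frac{\mathbb EM_n}{\delta}\xrightarrow[n\to\infty]{}0,
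$$

which means that $V_k\to0$ almost surely. $\square$

*Remark 2.3.* The constant term in (4) is needed, because the temporal difference does not in general vanish at $Q^*$. It is omitted from the corresponding estimate in part 4 of the proof in [BGRS06].

## 3. Practical discussion

### 3.1. Choice of the kernels

Assumption (6b) of [BGRS06] is printed as

$$
\int K_j^k(x,y)^2\,\pi_j(dx)\le b_2\varepsilon_k\quad\text{for all }y. \tag{3b$'$}
$$

Part 4 of their proof uses it to bound $\|K_j^k(x_j^k,\cdot)\|^2$, that is, as (3b). The distinction matters for kernels that are not symmetric.

**Proposition 3.1.** *There is an example satisfying all the assumptions of Theorem 2.2, with (3b′) in place of (3b), in which $Q^k$ almost surely fails to converge to $Q^*$.*

**Proof.** Take $d=1$, $N=2$, $S=[0,\infty)$ and $g_j(x)=x$. Let $X_0$ be constant and $X_1$ be uniform on $(0,1)$. Given $X_1=x$, let $X_2$ equal $x^{-1/2}$ with probability $x^{1/2}$, and $0$ otherwise. Then $\mathbb EX_2^2=2$ and $Q_1^*=1$. Choose

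$$
\rho_k=(k+1)^{-1/3},\qquad\varepsilon_k=(k+1)^{-2/3},\qquad K_1^k(x,y)=\mathbf 1_{\{x\le\varepsilon_k\}},\qquad K_0^k=K_2^k\equiv\varepsilon_k .
$$

Conditions (3c) and (3d) hold, and (3b′) holds with $b_2=1$. Each $Q_j^k$ is a constant function, and each $r_j^k$ is $\pi_j$-almost everywhere constant. Since $\int K_j^k(x,y)\,\pi_j(dx)=\varepsilon_k$, condition (3a) holds with $b_1=0$.

The events $A_k=\{x_1^k\le\varepsilon_k,\ x_2^k\ne0\}$ are independent, and $\mathbb P(A_k)=\frac23\varepsilon_k^{3/2}=\frac2{3(k+1)}$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. On $A_k$ we have $\rho_kx_2^k\ge\rho_k\varepsilon_k^{-1/2}=1$, so the value $q_k$ of $Q_1^k$ satisfies

$$
q_{k+1}-q_k=\rho_k(x_2^k-q_k)\ge1-\rho_kq_k .
$$

If $q_k$ had a finite limit, this would give $0\ge1$. $\square$

### 3.2. Choice of the steps

For $\rho_k=(k+1)^{-\alpha}$ and $\varepsilon_k=(k+1)^{-\beta}$, condition (3c) reads

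$$
\beta>0,\qquad\alpha+\beta\le1,\qquad2\alpha+\beta>1. \tag{10}
$$

Condition (3d) adds $\alpha+\beta>1-\beta/d$. As observed in [BGRS06, §3.2], the admissible region then shrinks to a segment as $d$ grows. The estimates above show that this last restriction is unnecessary.

It suffices to measure the distance to a small ball around $Q^*$. This idea is in the spirit of Dvoretzky's theorem [Dvo56], and squared distances to a set are used similarly in [LXZ25].

**Theorem 3.2.** *Theorem 2.2 remains true without (3d), all its other assumptions being kept.*

**Proof.** Write $(f,h)=\sum_{j<N}(j+1)\langle f_j,h_j\rangle$ and $|f|^2=(f,f)$, so that $V=|e|^2$. Part 2 of the previous proof did not use (3d). Therefore $\mathbb EV_k<\infty$ for every $k$ by (9), and (6)–(8) give

$$
2\,\mathbb E_k(e,u)\le\gamma\Big(-\frac VN+C\eta(1+V)\Big),\qquad\mathbb E_k|u|^2\le C\frac{\gamma^2}\varepsilon(1+V). \tag{11}
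$$

Fix $\delta\in(0,1]$, and let $W_k$ be the squared distance from $e^k$ to the ball $\{|f|\le\delta\}$. Then $V_k\le2\delta^2+2W_k$, and in particular $1+V_k\le3(1+W_k)$.

Put $\theta=(1-\delta/|e|)^+$, with $\theta=0$ if $e=0$. The point $(1-\theta)e$ lies in the ball, and $W_k=\theta^2V\le\theta V$. Hence

$$
W_{k+1}\le|\theta e+u|^2=W_k+2\theta\,(e,u)+|u|^2 .
$$

Since $\eta_k\to0$, there is a deterministic $k_0$ such that $C\eta_k(1+\delta^{-2})\le1/(2N)$ for $k\ge k_0$. If $\theta>0$, then $V>\delta^2$, so $C\eta_k(1+V)\le V/(2N)$ for these $k$. Whether or not $\theta$ vanishes, (11) thus yields

$$
\mathbb E_kW_{k+1}\le W_k-\frac{\gamma_k}{2N}W_k+3C\frac{\gamma_k^2}{\varepsilon_k}(1+W_k)\qquad(k\ge k_0).
$$

This has the form (9), with a last coefficient that is summable by (3c). Part 3 of the previous proof, started at $k_0$, shows that $W_k\to0$ almost surely and in mean. So $\limsup V_k\le2\delta^2$ almost surely, and $\limsup\mathbb EV_k\le2\delta^2$. Letting $\delta\to0$ along a sequence completes the proof. $\square$

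For square-integrable payoffs and kernels satisfying (3a) and (3b), the whole region (10) is therefore admissible in every dimension.

## 4. Conclusion

The convergence theorem of [BGRS06], with its hypotheses read as in Section 1, follows from the telescoping sum (8) and a maximal inequality. The same estimates give convergence in mean square and make condition (3d) superfluous. As in [BGRS06], conditions (3a) and (3b) remain hypotheses, to be checked for the kernels and price process at hand. The implicit variant of the algorithm used there for computations is not covered here.
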